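\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\oK}{\overline{K}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}

\title{Polynomial Steerable Layers as SE(3) Group Convolutions:\\
Sharp Channel Counts for Balanced Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant networks for 3D data are usually built either from steerable features or from convolutions on $\SE(3)$. For linear layers the two constructions are equivalent, with a bijection between their weights. We study the corresponding question for polynomial layers. How many channels does an $\SE(3)$ convolution, followed by the activation $t\mapsto t^k$ and an $\SO(3)$ convolution, need in order to reproduce the steerable layers of degree $k$ exactly? If an output of type $\ell$ has $N$ independent Clebsch--Gordan weights, then $N/(2\ell+1)$ fixed filters are necessary. We prove that almost any filters attain this bound up to an explicit additive term, and we give linear formulas between the two sets of weights. For fixed $k\ge2$ and balanced inputs and outputs with a common band-limit, a class containing the usual feature formats, the additive term becomes negligible as the input dimension grows. We then let the filters be learned. For balanced inputs, and either an invariant output with $k\ge3$ or a balanced output of the same size with $k\ge2$, we determine asymptotically the number of channels needed to reach an open set of layers. Twice as many reach every layer. For band-limited $\SE(3)$ signals with growing band-limit, the smallest group layer that reaches an open set has asymptotically the same number of weights as the steerable layer.
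\end{abstract}

\section{Introduction}

A network that processes shapes or molecules should respond to a rigid motion of its input by moving its output in the same way. Two designs guarantee this. Steerable networks, such as Tensor Field Networks (TFN) \cite{tfn} and 3D steerable CNNs \cite{weiler}, attach to each point a vector that transforms under a representation of $\SO(3)$. Group convolutional networks \cite{cohen,chen} attach a number to each pose and convolve over the group.

Poulenard, Ovsjanikov and Guibas \cite{pog} proved in detail that the linear layers of the two designs coincide, and wrote down the bijection between their weights. Since linear layers leave no real choice, they proposed polynomial layers as the place to look for new architectures.

At that level the designs look very different. A steerable network multiplies features by Clebsch--Gordan products, with a separate weight for every way of coupling them. A group network only applies a scalar function at each pose. An averaging argument shows that enough channels of the second kind reproduce any layer of the first kind. It does not tell us whether the scalar activation uses its channels efficiently, and this is the content of a nonlinear equivalence.

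In this work we count the channels. We use the activation $t\mapsto t^k$ and ask for exact equality of layers.

\begin{itemize}
\item \textbf{Fixed filters} (Theorem \ref{th:fixed}). For arbitrary input types, an output of type $\ell$ with $N$ weights needs $N/(2\ell+1)$ channels, up to an additive term controlled by the layers of lower degree. Random filters achieve this, and the conversion of weights is linear. For fixed $k\ge2$ and balanced inputs and outputs with a common band-limit (Definition \ref{def:balanced}), the count is asymptotically sharp.
\item \textbf{Learned filters} (Theorem \ref{th:learned}). Take balanced inputs, and either an invariant output with $k\ge3$ or a balanced output of the same size with $k\ge2$. For fixed $k$, the number of channels needed to reach an open set of layers is asymptotically the parameter count, maximized over subsets of feature types. Twice as many channels reach every layer.
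\item \textbf{Equal numbers of weights} (Theorem \ref{th:weights}). For band-limited $\SE(3)$ signals with growing band-limit, the maximum is asymptotically attained by the full set of types. An open set of layers with $N$ steerable weights is then reached with $(1+o(1))N$ group convolution weights.
\end{itemize}

The results apply to continuous signals and to point clouds. They concern exact representation, and we make no claim about running time or numerical conditioning.

\section{Background and Overview}

\paragraph{Polynomial layers via Clebsch--Gordan products}
Quadratic layers of this kind appear in \cite{cgnets}, and layers of higher degree underlie the atomic cluster expansion and MACE \cite{ace,mace}. Their universality rests on the fact that such products span the equivariant polynomials \cite{dym}. We treat the full space of these layers, with no factorization imposed on the weights.

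\paragraph{Polynomial layers via pointwise products}
Averaging an ordinary network over the group gives universal equivariant models \cite{yarotsky}. Pointwise operations on the sphere are used as activations in \cite{pg} and as fast tensor products in \cite{gaunt}. The latter lose some couplings and tie the weights of others \cite{price}. The missing quadratic couplings can be recovered with vector signals or derivatives \cite{xie,heyraud,bochkarev}. Arbitrary weights at band-limit $L$ are then handled by a decomposition of rank $O(L^2)$ \cite{heyraud}.

\paragraph{Counting channels}
Without a group, the width needed by a power activation is a Waring rank \cite{kileel}, whose generic value is given by the Alexander--Hirschowitz theorem \cite{ah}. Blomenhofer and Casarotti \cite{bc} bound generic ranks for invariant varieties in an irreducible module, with an error of the order of the dimension of the variety. Our spaces of layers are reducible under their natural symmetries, and for quadratic layers an error of that size can exceed the answer. Sums of group averages of powers also arise in heterogeneous orbit recovery, where Bandeira \textit{et al.} \cite{bandeira} conjecture in several cases that parameter counts govern identifiability. We study when the same map is onto an open set, and do not prove identifiability. Approximation by group averaged random features is analyzed in \cite{mei}.

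\paragraph{Relations across the two approaches (our contribution)}
To our knowledge, sharp channel counts were not previously available for non-scalar outputs with fixed filters, or for learned filters. Both follow here from one estimate, Lemma \ref{lem:variance}. It bounds the fluctuation of an \emph{arbitrary} subspace of equivariant polynomials evaluated at a Gaussian point. We apply it to the subspace that the previous channels have missed. For learned filters we combine it with the leave-one-out resolvent method of random matrix theory \cite{mp,baizhou}.

\section{Convolution and polynomial layers}

Representations are finite dimensional, real and orthogonal unless we complexify them, and $R.v$ denotes the action of $R\in\SO(3)$. We write $V_\ell=\RR^{2\ell+1}$ for the irreducible representation of type $\ell$, $D^\ell$ for its Wigner matrix, and $\mu$ for the Haar probability measure. Every representation has the form $V=\bigoplus_\ell V_\ell^{m_\ell}$. The nonzero spaces $V_\ell^{m_\ell}$ are its \emph{isotypic components}.

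As in \cite{pog}, $\lambda$ is either the Lebesgue measure of $\RR^3$ or the counting measure of a point cloud. Signals and kernels are bounded, measurable and compactly supported. Fix a representation $F$ of input features and a steerable kernel basis $\kappa:\RR^3\to\cK$, so that $\kappa(Rx)=R.\kappa(x)$. Fix also an invariant subspace $V\subseteq F\otimes\cK$. For a field $f:\RR^3\to F$, let $v_f(x)$ be the orthogonal projection onto $V$ of
\[
\int_{\RR^3} f(t)\otimes\kappa(x-t)\,d\lambda(t).
\]
A linear TFN layer applies an equivariant linear map to $v_f(x)$.

\begin{Definition}[Polynomial steerable layer]
Let $P_k(V,W)$ be the space of equivariant homogeneous polynomial maps $V\to W$ of degree $k$. The steerable layer associated with $q\in P_k(V,W)$ is $f\mapsto q\circ v_f$.
\end{Definition}

These are the linear combinations of $k$-fold Clebsch--Gordan products of the components of $v_f$. We identify a layer with its polynomial. Nothing is lost when the components of $\kappa$ are linearly independent and clouds of any size are allowed, since $v_f(x)$ then takes every value in $V$.

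On the group side, embed $F$ in a space of band-limited functions $\SO(3)\to\RR^c$. Then $f$ becomes a signal $f(t,H)$ on $\SE(3)$ with $c$ channels. We use $\SE(3)$ convolution and its $\SO(3)$ component:
\begin{align*}
(f*g)(x,R)&=\iint\big\langle f(t,H),\,g(H^{-1}(x-t),H^{-1}R)\big\rangle\,d\mu(H)\,d\lambda(t),\\
(h*_\mu\theta)(x,R)&=\int h(x,H)\,\theta(H^{-1}R)\,d\mu(H).
\end{align*}
The Wigner coefficients of $\theta$ are the matrices $\theta^\ell$ with $\theta(R)=\sum_\ell\langle\theta^\ell,D^\ell(R)\rangle$. For $a\in V$ and $b\in W$ put
\begin{equation}\label{eq:phi}
\varphi_{a,b}(v):=\int_{\SO(3)}\langle R.a,v\rangle^k\;R.b\;d\mu(R).
\end{equation}
By invariance of $\mu$, this polynomial belongs to $P_k(V,W)$.

\begin{Lemma}[Wigner decomposition of one channel]\label{lem:channel}
For every $a\in V$ there is a kernel $g_a$ on $\SE(3)$, linear in $a$, such that $(f*g_a)(x,R)=\langle R.a,v_f(x)\rangle$. If $b$ is a column of $\theta^\ell$, the corresponding column of the Wigner coefficient of $(f*g_a)^k*_\mu\theta$ at $x$ is $\varphi_{a,b}(v_f(x))$.
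\end{Lemma}

\begin{Definition}[Group layer]
A group layer of degree $k$ with $C$ channels is a sum $\sum_{c=1}^C\varphi_{a_c,b_c}$. We call $a_c\in V$ its filters and $b_c\in W$ its output weights.
\end{Definition}

Thus a group layer is an $\SE(3)$ convolution, a pointwise power and an $\SO(3)$ convolution. For $W=\RR$ the last step is average pooling over rotations. Appending a constant coordinate to $v_f$ adds a bias on the group side and gives all polynomials of degree at most $k$ on the steerable side. The integrand in \eqref{eq:phi} is band-limited, so a finite quadrature of sufficient degree \cite{soft} evaluates it exactly.

\section{Our contributions}

We first fix the filters (Section \ref{sec:fixed}) and evaluate the resulting bound for the usual feature formats (Section \ref{sec:balanced}). We then let the filters depend on the layer (Section \ref{sec:learned}) and compare with activations on the sphere (Section \ref{sec:sphere}). The proofs are in Appendix \ref{app:proofs}.

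\subsection{Equivalence with fixed filters}\label{sec:fixed}

Let $N_{k,\ell}=\dim P_k(V,V_\ell)$. This is the multiplicity of $V_\ell$ in $\Sym^kV$, and the number of independent weights for one output of type $\ell$. Put
\[
\gamma_k=\gamma_k(V):=\max_{\ell\ge0}\frac{N_{k,\ell}}{2\ell+1},
\qquad
\beta_k=\beta_k(V):=\sum_{j=1}^k\binom kj^2\gamma_{k-j}.
\]
Here $\gamma_0=1$, and $\beta_k$ involves only degrees below $k$.

We call filters $a_1,\dots,a_C$ \emph{complete for $W$} if every $q\in P_k(V,W)$ equals $\sum_c\varphi_{a_c,b_c}$ for some output weights. Let $C_{\rm fix}(V,W)$ be the least size of a complete family.

\begin{Theorem}[Equivalence with fixed filters]\label{th:fixed}
Let $V$ be any representation, $k\ge1$, $\ell\ge0$, and suppose $N=N_{k,\ell}\ge1$. Then
\[
\frac{N}{2\ell+1}\;\le\;C_{\rm fix}(V,V_\ell)\;\le\;\min\Big\{N,\ \frac{N}{2\ell+1}+\beta_k(1+\ln N)\Big\}.
\]
For every $C\ge C_{\rm fix}(V,V_\ell)$, Lebesgue almost every family of $C$ filters is complete.

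Let $q_1,\dots,q_N$ be a basis of $P_k(V,V_\ell)$ that is orthonormal for the inner product of Appendix \ref{app:background}, and put $\Phi_{(c,i),j}=q_j(a_c)_i$. The group layer with output weights $b$ is $\sum_jw_jq_j$, where
\[
w=k!\,\Phi^\top b .
\]
If the filters are complete, the steerable layer with weights $w$ is obtained from
\[
b=\tfrac1{k!}\,\Phi(\Phi^\top\Phi)^{-1}w .
\]
\end{Theorem}

Since almost every family works, the same filters serve all outputs at once. Hence $C_{\rm fix}(V,W)$ is the maximum of $C_{\rm fix}(V,V_\ell)$ over the types $\ell$ occurring in $W$.

\subsection{Balanced features}\label{sec:balanced}

The additive term is small when no feature type has a disproportionate multiplicity.

\begin{Definition}[Balanced representation]\label{def:balanced}
Let $\omega\ge1$, and let $m\ge1$ and $L\ge0$ be integers. A representation is $\omega$-balanced of size $(m,L)$ if
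\[
m_\ell\le\omega m\ \text{ for all }\ell,\qquad
m_\ell\ge m\ \text{ for }L/2\le\ell\le L,\qquad
m_\ell=0\ \text{ for }\ell>2L.
\]
\end{Definition}

The TFN format with $m$ features of each type up to $L$ is $1$-balanced. The format
\[
B_L^c:=\bigoplus_{\ell\le L}V_\ell^{\,c(2\ell+1)}
\]
of $c$ band-limited $\SE(3)$ signals is $2$-balanced of size $(c(L+1),L)$. If $F$ is one of these and $\cK$ has types at most $L$, then $F\otimes\cK$ is $8$-balanced with the same $L$ (Appendix \ref{app:sizes}).

In asymptotic statements $k$ and $\omega$ are fixed and $\dim V\to\infty$. This may happen through $m$, through $L$, or both. Implied constants depend only on $k$ and $\omega$ unless stated otherwise.

\begin{Corollary}[Sharp count for fixed filters]\label{cor:fixed}
Let $k\ge2$, and let $V$ be $\omega$-balanced of size $(m,L)$ and dimension $n$. If $W$ contains a type in $[L/2,L]$, then
\[
C_{\rm fix}(V,W)=\Big(1+O\Big(\frac{\ln n}{\sqrt n}\Big)\Big)\max_{\ell\text{ in }W}\frac{N_{k,\ell}}{2\ell+1}
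\;\asymp\;\frac{n^k}{(L+1)^3}.
\]
\end{Corollary}

For example, take quadratic layers on one spherical signal, so that $V=W=\bigoplus_{\ell\le L}V_\ell$. They have $\Theta(L^3)$ weights. Here $N_{2,0}=L+1$, $N_{2,\ell}\le(\ell+1)(L+1)$ and $\beta_2=5$. By Theorem \ref{th:fixed}, the scalar output needs $L+1$ channels, and every other type needs at most $\frac23(L+1)+O(\ln L)$. So for all large $L$, exactly $L+1$ fixed filters are necessary and sufficient.

\subsection{Equivalence with learned filters}\label{sec:learned}

Let $C_{\rm open}(V,W)$ be the least $C$ for which the group layers with $C$ channels, with arbitrary filters, contain a nonempty open subset of $P_k(V,W)$. Let $C_{\rm all}(V,W)$ be the least $C$ for which they give all of $P_k(V,W)$.

Counting parameters gives a lower bound. The count can also be applied after discarding some feature types, and the next theorem shows that there is asymptotically no other obstruction.

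\begin{Theorem}[Equivalence with learned filters]\label{th:learned}
Let $V$ be $\omega$-balanced of size $(m,L)$, and assume one of the following.
\begin{enumerate}
\item[(i)] $k\ge3$ and $W=\RR$. Put
$\displaystyle C^*=\max_{V'}\frac{\dim P_k(V',\RR)}{\dim V'}$.
\item[(ii)] $k\ge2$ and $W$ is also $\omega$-balanced of size $(m,L)$. Put
$\displaystyle C^*=\max_{V',W'}\frac{\dim P_k(V',W')}{\dim V'+\dim W'}$.
\end{enumerate}
Here $V'$ and $W'$ range over nonzero sums of isotypic components of $V$ and $W$. Then
\[
C^*\le C_{\rm open}(V,W)\le(1+o(1))\,C^*,
\qquad
C_{\rm all}(V,W)\le 2\,C_{\rm open}(V,W).
\]
Moreover $C^*\asymp\dim P_k(V,W)/\dim V$.
\end{Theorem}

For $L=0$ the group acts trivially, and (i) is the leading term of the Alexander--Hirschowitz theorem. For $k=3$ and a single spherical signal, (i) concerns linear functions of the bispectrum.

For the signal format used in \cite{pog}, the maximum can be evaluated.

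\begin{Theorem}[Equal numbers of weights]\label{th:weights}
Let $V=B_L^c$, with either $W=\RR$ and $k\ge3$, or $W=B_L^c$ and $k\ge2$. For fixed $k$, as $L\to\infty$ and uniformly in $c$,
\[
C_{\rm open}(V,W)\,(\dim V+\dim W)=(1+o(1))\,\dim P_k(V,W).
\]
\end{Theorem}

The left side counts all the weights of both convolutions. The right side counts the independent Clebsch--Gordan weights.

\subsection{Activations on the sphere}\label{sec:sphere}

If a filter is fixed by the rotations $\SO(2)$ about an axis, its channel is a function on $\RR^3\times\mathcal S_2$. This is the setting of the spherical activations of \cite{pg}. The following bound shows that our theorems need the full rotation group.

\begin{Proposition}[Spherical channels]\label{prop:sphere}
Let $s=\sum_\ell m_\ell$. The maps $\varphi_{a,b}$ with $a\in V$ fixed by $\SO(2)$ and $b\in V_\ell$ span a space of dimension at most $\binom{s+k-1}{k}$. If $k\ge2$, $V$ is $\omega$-balanced of size $(m,L)$ and $L/2\le\ell\le L$, this dimension is $O\big((L+1)^{2-k}N_{k,\ell}\big)$.
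\end{Proposition}

For $k\ge3$ and growing $L$, one layer of spherical channels therefore spans a vanishing fraction of these dimensions, whatever its width.

\section{Conclusion}

For balanced features, the equivalence between steerable and group convolution extends quantitatively to polynomial layers. A pointwise power on $\SE(3)$ reproduces all Clebsch--Gordan couplings with asymptotically as few fixed filters as linear algebra permits. In the two settings of Theorem \ref{th:learned}, learned filters reach an open set of layers at the parameter count and all layers at twice that count. We do not know whether this factor of two is needed. The conditioning of the conversion, and the uniqueness of the filters below the threshold, are also left open.

\appendix

\section{Background material}\label{app:background}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. Inequalities between Hermitian operators refer to the positive semidefinite order.

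\paragraph{The Gaussian inner product}
Let $a$ be a standard complex Gaussian vector in the complexification of $V$. Let $\cF_k$ be the space of homogeneous complex polynomials of degree $k$, with $\langle q,q'\rangle=\EE\,q(a)\overline{q'(a)}$. The monomials $a^\alpha/\sqrt{\alpha!}$ form an orthonormal basis, and $\cF_k$ is the complexification of $\Sym^kV$. For vector valued polynomials we sum over components. Expanding in monomials gives, for real $x$,
\begin{equation}\label{eq:apolar}
\big\langle q,\langle x,\cdot\rangle^k\big\rangle=k!\,q(x).
\end{equation}
Parseval's identity for complex Hermite polynomials \cite{ito} states that every polynomial $\Theta$ in $a$ and $\bar a$ satisfies
\begin{equation}\label{eq:hermite}
\EE|\Theta|^2=\sum_{\alpha,\alpha'}\frac{|\EE\,\partial^\alpha\bar\partial^{\alpha'}\Theta|^2}{\alpha!\,\alpha'!}.
\end{equation}

\paragraph{Partial traces}
Let $Z$ be a unitary representation with action $\rho_Z$, and let $\Pi$ be the projection onto the invariant vectors of $Z\otimes\cF_j$. The partial trace of $\Pi$ over $\cF_j$ is $\int\chi_{\cF_j}(R)\rho_Z(R)\,d\mu(R)$, where $\chi$ denotes the character. By Schur orthogonality it acts on type $\ell$ as the scalar $N_{j,\ell}/(2\ell+1)$. Hence
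\begin{equation}\label{eq:partial}
\tr_{\cF_j}\Pi\le\gamma_j I .
\end{equation}

\paragraph{Rank from two moments}
If a random matrix $K\ge0$ always has rank at most $r$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rank}
(\EE\tr K)^2\le r\,\EE\|K\|_\HS^2 .
\end{equation}

\paragraph{The Efron--Stein inequality}
Let $T$ be a square integrable matrix valued function of independent variables $u_c$. If $T_c$ is a function of the variables other than $u_c$, then $\EE\|T-\EE T\|_\HS^2\le\sum_c\EE\|T-T_c\|_\HS^2$. This is \cite[Section 3.1]{blm} applied to each entry.

\section{Proofs of theorems}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:channel}}

We define $g_a$ for all $a\in F\otimes\cK$. By linearity it suffices to treat $a=\psi\otimes e$, where $\psi$ is a function on $\SO(3)$. Put $g_a(z,S)=\psi(S^{-1})\langle e,\kappa(S^{-1}z)\rangle$. Then
\[
g_a(H^{-1}(x-t),H^{-1}R)=\psi(R^{-1}H)\,\langle R.e,\kappa(x-t)\rangle .
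\]
Integrating against $f(t,H)$ gives the inner product of $R.a$ with $\int f(t)\otimes\kappa(x-t)\,d\lambda(t)$. For $a\in V$ this is $\langle R.a,v_f(x)\rangle$.

Next, $\theta(H^{-1}R)=\sum_\ell\langle D^\ell(H)\theta^\ell,D^\ell(R)\rangle$. So the Wigner coefficient of $h*_\mu\theta$ is $\int h(x,H)D^\ell(H)\theta^\ell\,d\mu(H)$. Take $h=(f*g_a)^k$. \qed

\subsection{A variance bound for equivariant polynomials}

Let $W$ be any representation, and let $A\ge0$ be an operator on the complexification of $P_k(V,W)$. Write $A=\sum_iq_iq_i^*$ and put
\[
K_A(a)=\sum_iq_i(a)q_i(a)^*,\qquad \oK(A)=\EE K_A(a).
\]
Both are linear in $A$ and preserve positivity. If $A$ is the projection onto a subspace $Q$, the rank of $K_A(a)$ is the rank of the evaluation map $q\mapsto q(a)$ on $Q$.

\begin{Lemma}\label{lem:variance}
The matrix $\oK(A)$ commutes with $\SO(3)$, has trace $\tr A$, and satisfies $\oK(A)\le\gamma_k\|A\|I$. Moreover
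\[
\EE\|K_A(a)-\oK(A)\|_\HS^2\le\beta_k\,\|A\|\tr A .
\]
Finally, if $\Theta$ is a sum of squared moduli of elements of $\cF_k$, then $\EE\Theta^2\le4^k(\EE\Theta)^2$.
\end{Lemma}

\begin{proof}
The law of $a$ is invariant and each $q_i$ is equivariant, so $\oK(A)$ commutes with $\SO(3)$.

For $0\le j\le k$, let $\Delta_jq\in\cF_j\otimes\cF_{k-j}\otimes W$ be the part of $q(x+y)$ of degree $j$ in $x$:
\[
\Delta_jq=\sum_{|\alpha|=j}\frac{x^\alpha}{\sqrt{\alpha!}}\cdot\frac{\partial^\alpha q(y)}{\sqrt{\alpha!}} .
\]
This map is equivariant. Distinct monomials have orthogonal images, and Vandermonde's identity gives $\Delta_j^*\Delta_j=\binom kjI$. Thus $\Delta_jA\Delta_j^*$ is supported on invariant vectors, with norm $\binom kj\|A\|$ and trace $\binom kj\tr A$. Let $T_j\ge0$ be its partial trace over $\cF_{k-j}$. By \eqref{eq:partial},
\[
\|T_j\|\le\binom kj\gamma_{k-j}\|A\|,\qquad \tr T_j=\binom kj\tr A .
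\]
The entries of $T_j$ are those of $\EE\,\partial^\alpha\bar\partial^{\alpha'}K_A/\sqrt{\alpha!\alpha'!}$ for $|\alpha|=|\alpha'|=j$. In particular $T_0=\oK(A)$, which gives its trace and norm bound. These expectations vanish when $|\alpha|\ne|\alpha'|$, so \eqref{eq:hermite} yields
\[
\EE\|K_A-\oK(A)\|_\HS^2=\sum_{j=1}^k\|T_j\|_\HS^2\le\sum_{j=1}^k\|T_j\|\tr T_j\le\beta_k\|A\|\tr A .
\]
For the last claim, use the same expansion for scalar polynomials that need not be invariant. It gives $\EE\Theta^2\le\sum_{j=0}^k(\tr T_j)^2=\binom{2k}k(\EE\Theta)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:fixed}}

Put $d=2\ell+1$. There are $Cd$ output weights, which gives the lower bound. By \eqref{eq:apolar} and equivariance, real $a$ and $b$ satisfy
\begin{equation}\label{eq:dual}
\langle q,\varphi_{a,b}\rangle=k!\int\langle q(R.a),R.b\rangle\,d\mu(R)=k!\,\langle q(a),b\rangle .
\end{equation}
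This proves $w=k!\,\Phi^\top b$. The filters are therefore complete exactly when $\Phi$ is injective, and the formula for $b$ follows.

Injectivity means that some maximal minor of $\Phi$ is nonzero, and these minors are polynomials in the filters. If one complex family of $C$ filters makes $\Phi$ injective, then so does almost every real family. We construct a complex family greedily.

Let $Q$ be the space of complex equivariant polynomials vanishing at the points chosen so far, and suppose $h=\dim Q\ge1$. Let $r$ be the largest rank of evaluation on $Q$ at one point, so $r\ge1$. Apply Lemma \ref{lem:variance} to the projection onto $Q$. By Schur's lemma its mean matrix is $(h/d)I$. Hence \eqref{eq:rank} gives $h^2\le r(h^2/d+\beta_kh)$, and so
\[
1\le\frac rd+\beta_k\frac rh\le\sum_{i=h-r+1}^{h}\Big(\frac1d+\frac{\beta_k}{i}\Big).
\]
Add a point of rank $r$. This replaces $h$ by $h-r$. The process takes $h$ from $N$ to $0$ in at most $N$ steps. Summing the last inequality over the steps also bounds their number by $N/d+\beta_k(1+\ln N)$. \qed

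\subsection{Size estimates and proof of Corollary \ref{cor:fixed}}\label{app:sizes}

Let $Z$ be a representation of dimension $z$ whose multiplicities $m_\ell$ are at most $M$. For a given number of irreducible summands, the dimension is smallest when the lowest types are filled first. This gives $(\sum_\ell m_\ell)^2\le Mz$, and so $\sum_\ell m_\ell^2\le M^{3/2}z^{1/2}$. Since $\Sym^jZ\subseteq Z^{\otimes j}$ and $|\chi_{V_\ell}|\le2\ell+1$, for $j\ge2$ we get
\begin{equation}\label{eq:upper}
\gamma_j(Z)\le\int|\chi_Z|^j\,d\mu\le z^{j-2}\sum_\ell m_\ell^2\le M^{3/2}z^{\,j-3/2}.
\end{equation}

\begin{Lemma}\label{lem:sizes}
Let $k\ge2$ and let $V$ be $\omega$-balanced of size $(m,L)$ and dimension $n\to\infty$. Then
\[
n\asymp m(L+1)^2,\qquad \gamma_k\asymp\frac{n^k}{(L+1)^3},\qquad m+\beta_k=O(\gamma_k/\sqrt n).
\]
Also $N_{k,\ell}/(2\ell+1)\asymp\gamma_k$ for $L/2\le\ell\le L$, and for $\ell=0$ if $k\ge3$.
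\end{Lemma}

\begin{proof}
The estimate for $n$ is immediate, and \eqref{eq:upper} gives the upper bound on $\gamma_k$.

There are $t\ge(L+1)/2$ integers in $[L/2,L]$, and any three of them satisfy the triangle inequalities. By the Clebsch--Gordan rule, a tensor product of $j\ge3$ irreducible representations with types in this interval has at least $t^{j-3}$ independent invariants. Now $V$ has at least $mt\to\infty$ summands with such types, and $\Sym^kV$ contains the direct sum of the tensor products of $k$ distinct summands. Thus
\[
N_{k,\ell}\ge\binom{mt}kt^{k-2}\quad(L/2\le\ell\le L),\qquad
N_{k,0}\ge\binom{mt}kt^{k-3}\quad(k\ge3).
\]
These are the required lower bounds.

Finally, $\gamma_j=O(\gamma_k/n)$ for $2\le j<k$. Also $\gamma_0,\gamma_1\le\omega m$, and $m/\gamma_k=O(1/(m(L+1)))=O(n^{-1/2})$.
\end{proof}

Since $N_{k,\ell}\le n^k$, Theorem \ref{th:fixed} and Lemma \ref{lem:sizes} prove Corollary \ref{cor:fixed}. \qed

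We also verify the claim about $F\otimes\cK$ in Section \ref{sec:balanced}. Let $F$ be $\omega$-balanced of size $(m,L)$ with types at most $L$, and let $\ell'\le L$. Every multiplicity in $F\otimes V_{\ell'}$ is at most $\omega m(2\ell'+1)$. A type in $[L/2,L]$ has multiplicity at least $m\min(\ell'+1,t)\ge m(2\ell'+1)/4$. Summing over the summands of $\cK$ shows that $F\otimes\cK$ is $4\omega$-balanced of size $(\lceil m\dim\cK/4\rceil,L)$.

\subsection{Proof of Theorem \ref{th:learned}}\label{app:learned}

\paragraph{A common formulation}
In case (i), put $U=V$, $p=k$ and $\cP=P_k(V,\RR)$. In case (ii), put $U=V\oplus W$ and $p=k+1$, and identify $q$ with the invariant polynomial $\langle q(v),w\rangle$. Let $\cP$ be the space of these polynomials. In both cases $p\ge3$ and $U$ is $\omega$-balanced.

We call \emph{blocks} the isotypic components of $V$ and, separately in case (ii), those of $W$. Denote them by $U_i$, with dimensions $n_i$. Then $\cP=\bigoplus_S\cP_S$ over a set of multidegrees $S=(S_i)$ with $\sum_iS_i=p$. Here $\cP_S$ consists of all invariant polynomials of degree $S_i$ in each block $U_i$. For a sum of blocks $U'$, let $\cP(U')$ be the subspace of polynomials depending only on $U'$. Thus $C^*=\max_{U'}\dim\cP(U')/\dim U'$.

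In this proof write $n=\dim U$, $N=\dim\cP$, $\gamma=\gamma_{p-1}(U)$ and $\beta=\beta_{p-1}(U)$. Let $M$ be the largest multiplicity in $U$. Lemma \ref{lem:sizes} gives
\begin{equation}\label{eq:scales}
N\asymp n\gamma,\qquad M+\beta=O(\gamma/\sqrt n).
\end{equation}
By \eqref{eq:upper} and $p\ge3$, there is a constant $c_0$ such that every subrepresentation $Z$ of the complexification of $U$ satisfies
\begin{equation}\label{eq:small}
\dim(\Sym^pZ)^{\SO(3)}\le c_0\,n\gamma\,(\dim Z/n)^{3/2}.
\end{equation}
Hence $N/n\le C^*\le c_0\gamma$. This proves the last assertion of the theorem and shows that $C^*\asymp\gamma$.

\paragraph{The lower bound and doubling}
A channel is described by a point $u\in U$. In case (ii) it is $\varphi_u=\varphi_{a,b}$ with $u=(a,b)$. In case (i), after rescaling the filter, it is $\pm\varphi_u$ with $\varphi_u=\varphi_{u,1}$. Restriction maps $\cP$ onto $\cP(U')$, and the restriction of $\varphi_u$ depends only on the projection of $u$ to $U'$. Reaching an open set therefore requires $C\dim U'\ge\dim\cP(U')$. So $C_{\rm open}\ge C^*$.

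The layers with $C$ channels are closed under multiplication by real scalars. If they contain an open set, their differences contain a neighborhood of zero, and hence every layer. So $C_{\rm all}\le2C_{\rm open}$. This argument is from \cite{bt}.

\paragraph{Reduction to gradients}
By \eqref{eq:dual}, $\langle q,\varphi_u\rangle=k!\,q(u)$ for $q\in\cP$. The differential of $(u_c)\mapsto\sum_c\varphi_{u_c}$ is thus onto exactly when no nonzero $q\in\cP$ has $\nabla q(u_c)=0$ for every $c$. This is Terracini's classical criterion. It is again the nonvanishing of a minor, so it suffices to find complex points with this property. We complexify all spaces from now on.

Define $J_u:\cP\to U$ by $J_uq=\nabla q(u)/\sqrt p$. For Gaussian $u$, a computation on monomials gives the following. If $\Lambda$ acts on each block $U_i$ as a scalar $\lambda_i$, then
\begin{equation}\label{eq:number}
\EE\,J_u^*\Lambda J_u\ \text{ acts on }\cP_S\text{ as the scalar }\ \sum_i\frac{S_i}p\lambda_i .
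\end{equation}
In particular $q\mapsto\nabla q/\sqrt p$ embeds $\cP$ isometrically in $P_{p-1}(U,U)$. So Lemma \ref{lem:variance} applies to $K_A(u)=J_uAJ_u^*$, with constants $\gamma$ and $\beta$.

Fix $\varepsilon>0$ and put $C=\lceil(1+\varepsilon)C^*\rceil$. In Steps 1 and 2 we find at most $C$ points for which the common kernel of the $J_u$ has dimension $o(n\gamma)$. In Step 3 we remove that kernel with $o(\gamma)$ more points.

\paragraph{Step 1: concentration}
Fix $s>0$. Constants in Steps 1 and 2 may depend on $s$ and $\varepsilon$. Take independent Gaussian points $u_1,\dots,u_C$, write $J_c=J_{u_c}$, and put
\[
H_c=\frac s\gamma J_c^*J_c,\qquad
A=\Big(I+\sum_cH_c\Big)^{-1},\qquad
A_c=\Big(I+\sum_{c'\ne c}H_{c'}\Big)^{-1},\qquad
X_c=\frac s\gamma J_cA_cJ_c^* .
\]
The mean $\overline X=\EE X_1=(s/\gamma)\EE\,\oK(A_1)$ satisfies $0\le\overline X\le sI$ and commutes with $\SO(3)$. Unitary changes of basis in the multiplicity space of a block preserve both $\cP$ and the Gaussian law. So $\overline X$ commutes with them too, and it acts on each block $U_i$ as a scalar $x_i\in[0,s]$. We claim that
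\begin{equation}\label{eq:conc}
\EE\|X_1-\overline X\|_\HS^2=o(n).
\end{equation}

Conditioning on $A_1$ and using Lemma \ref{lem:variance}, the left side is at most
\[
(s/\gamma)^2\Big(\beta N+\EE\|\oK(A_1)-\EE\,\oK(A_1)\|_\HS^2\Big).
\]
To bound the second term, take $c\ne1$, and let $B$ be the inverse with both $H_1$ and $H_c$ omitted. Then $0\le B-A_1\le BH_cB$. It follows that
\[
\|\oK(B)-\oK(A_1)\|_\HS\le\|T\|_\HS,\qquad\text{where } T:=\oK(BH_cB)\ge0 .
\]
Split $U$ into irreducible summands $e$ of dimensions $d_e$. Since $T$ commutes with $\SO(3)$, it is given by scalars $T_{ee'}$ between summands of equal type. Positivity gives $|T_{ee'}|^2\le T_{ee}T_{e'e'}$, so $\|T\|_\HS^2\le M\sum_ed_eT_{ee}^2$.

Given $B$, the number $T_{ee}$ is a positive linear functional of $H_c$. It is therefore a sum of squared moduli of homogeneous polynomials of degree $p-1$ in $u_c$. Its conditional mean is at most $s$, because $\EE[T\mid B]=(s/\gamma)\oK(B^2)\le sI$. The last part of Lemma \ref{lem:variance} now gives $\EE\|T\|_\HS^2\le4^ps^2Mn$. By the Efron--Stein inequality and \eqref{eq:scales},
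\[
\EE\|X_1-\overline X\|_\HS^2\le(s/\gamma)^2\big(\beta N+4^ps^2CMn\big)=O(\sqrt n),
\]
which proves \eqref{eq:conc}.

\paragraph{Step 2: the common kernel is small}
Put $z_i=\ln(1+x_i)$, $\lambda_i=e^{-z_i}$, $\Lambda=(I+\overline X)^{-1}$ and $\zeta=\sum_in_iz_i$. For each multidegree $S$, let $y_S$ be the minimum of $z_i$ over the blocks with $S_i>0$, attained at a block $i(S)$. Let $Y$ act on $\cP_S$ as $y_S$. Then $0\le Y\le\ln(1+s)I$, and the definition of $C^*$ gives
\begin{equation}\label{eq:hall}
\tr Y=\int_0^\infty\dim\cP\Big(\bigoplus_{z_i>y}U_i\Big)\,dy\le C^*\zeta .
\end{equation}

We now bound $\tr Y$ from below. From $A_c-A=A_cH_cA$ we get $J_cA=(I+X_c)^{-1}J_cA_c$. Since $I-A=\sum_cH_cA$ and $\tr(YA)\ge0$,
\[
\tr Y\ge\EE\tr\big(Y(I-A)\big)=C\,\frac s\gamma\,\EE\tr\big((I+X_1)^{-1}J_1A_1YJ_1^*\big).
\]
We replace $(I+X_1)^{-1}$ by $\Lambda$. The resolvent identity, H\"older's inequality for Schatten norms and Lemma \ref{lem:variance} give, respectively,
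\begin{gather*}
\|(I+X_1)^{-1}-\Lambda\|_\HS\le\|X_1-\overline X\|_\HS,\qquad
\|J_1A_1YJ_1^*\|_\HS\le\|Y\|\,\|J_1J_1^*\|_\HS,\\
\EE\|J_1J_1^*\|_\HS^2\le(\gamma+\beta)N=O(n\gamma^2).
\end{gather*}
By \eqref{eq:conc} and Cauchy--Schwarz, the replacement costs $o(Cn)$.

Let $\sigma_S\ge0$ be the expected trace of the compression of $A_1$ to $\cP_S$, and put
\[
F_{S,i}=\frac s\gamma\,\sigma_S\,\frac{S_i}p\,\lambda_i .
\]
Since $A_1$ is independent of $J_1$, two applications of \eqref{eq:number} give
\[
\frac{\tr Y}C\ge\sum_{S,i}y_SF_{S,i}-o(n),
\qquad
\sum_SF_{S,i}=n_ix_i\lambda_i=n_i(1-\lambda_i).
\]
When $S_i>0$, the inequality $te^{-t}\le1$ gives $(z_i-y_S)\lambda_i\le\lambda_{i(S)}$. Therefore
\[
\sum_{S,i}(z_i-y_S)F_{S,i}\le\sum_S\frac s\gamma\sigma_S\lambda_{i(S)}\le p\sum_SF_{S,i(S)}\le pn .
\]
Similarly $\sum_{S,i}z_iF_{S,i}=\sum_in_iz_i(1-\lambda_i)\ge\zeta-n$. For large $n$ we conclude that $\tr Y\ge C(\zeta-(p+2)n)$. Comparing with \eqref{eq:hall} and using $C\ge(1+\varepsilon)C^*$, we obtain
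\[
\zeta\le(p+2)(1+1/\varepsilon)\,n .
\]
The constant here does not depend on $s$.

Concavity of the logarithm gives $x_i/s\le z_i/\ln(1+s)$. Hence
\[
\EE\tr A_1=\frac\gamma s\sum_in_ix_i\le\frac{(p+2)(1+1/\varepsilon)}{\ln(1+s)}\,n\gamma .
\]
The operator $A_1\ge0$ is the identity on the common kernel of $J_2,\dots,J_C$, so that kernel has dimension at most $\tr A_1$. Its least dimension $h_0$ over all choices of points does not depend on $s$. Letting $n\to\infty$ and then $s\to\infty$ shows that $h_0=o(n\gamma)$.

\paragraph{Step 3: removing the remaining kernel}
Let $Q\subseteq\cP$ be any subspace of dimension $h\ge1$, with projection $\Pi_Q$. Put
\[
\tau(h)=(2c_0\gamma)^{2/3}(h/n)^{1/3}.
\]
Let $Z$ be the sum of the eigenspaces of $\oK(\Pi_Q)$ with eigenvalue above $\tau(h)$. It is a subrepresentation of dimension at most $h/\tau(h)$. By \eqref{eq:small}, the invariants in $\Sym^pZ$ form a space of dimension at most $h/2$.

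View $\Sym^pZ$ as the polynomials in the linear forms $u\mapsto z^\top u$ with $z\in Z$. In orthonormal coordinates adapted to $Z$, every monomial outside $\Sym^pZ$ contains a variable from $Z^\perp$. Thus
\[
\EE\|\Pi_{Z^\perp}J_uq\|^2\ge\frac1p\Big(\|q\|^2-\|\Pi_{\Sym^pZ}\,q\|^2\Big).
\]
The projection of an invariant polynomial onto $\Sym^pZ$ is invariant. Summed over an orthonormal basis of $Q$, the squared norms of these projections are therefore at most $h/2$.

Let $K'$ be the compression of $K_{\Pi_Q}(u)$ to $Z^\perp$. We have shown that $\EE\tr K'\ge h/(2p)$. The choice of $Z$ and Lemma \ref{lem:variance} give $\EE\|K'\|_\HS^2\le(\tau(h)+\beta)h$. By \eqref{eq:rank}, there is a point at which $J_u$ has rank
\[
r\ge\frac{h}{4p^2(\tau(h)+\beta)}
\]
on $Q$. Add this point, replace $Q$ by the kernel, and repeat. The function $(\tau(h)+\beta)/h$ is decreasing. As in the proof of Theorem \ref{th:fixed}, the number of steps from $h_0$ to zero is at most
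\[
4p^2\sum_{h=1}^{h_0}\frac{\tau(h)+\beta}h
=O\Big(\gamma^{2/3}(h_0/n)^{1/3}+\beta\ln n\Big)=o(\gamma).
\]

Since $\gamma\asymp C^*$, the three steps give $C_{\rm open}\le(1+\varepsilon+o(1))C^*$ for every $\varepsilon>0$. \qed

\subsection{Proof of Theorem \ref{th:weights}}

We keep the notation of Appendix \ref{app:learned}. We have $n\sim\dim V+\dim W$ and $C^*\ge N/n$. It suffices to show that $C^*\le(1+o(1))N/n$.

Put $j=p-1\ge2$. A sum of blocks $U'$ is given by a set $I$ of types for $V$ and a set $I'$ for $W$. If $W=\RR$, put $I'=I$. Let $\Omega$ be the union of the shells $\{x\in\RR^3:\ell\le(L+1)|x|<\ell+1\}$ over $\ell\in I$, and define $\Omega'$ from $I'$. Let $\alpha$ and $\alpha'$ be their volumes relative to the unit ball $\mathcal B$. Then $\dim U'/n=(\alpha+\alpha')/2+O(1/L)$. Define
\[
\mathcal T(\Omega,\Omega')=\int_{\Omega^j}\mathbf 1_{\Omega'}(x_1+\dots+x_j)\,dx_1\cdots dx_j .
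\]
We claim that, uniformly in $I$, $I'$ and $c$,
\begin{equation}\label{eq:flat}
\frac{\dim\cP(U')}N=\frac{\mathcal T(\Omega,\Omega')}{\mathcal T(\mathcal B,\mathcal B)}+O(1/L).
\end{equation}

The invariants of $V_{\ell_0}\otimes\dots\otimes V_{\ell_j}$ are counted by integer chains $t_1=\ell_1,t_2,\dots,t_j=\ell_0$ in which every triple $(t_{i-1},\ell_i,t_i)$ satisfies the triangle inequalities. There are $O(L^{j-2})$ such chains. Since $B_L^c$ has $c(L+1)^2$ irreducible summands, tuples with a repeated summand contribute $O(N/L^2)$. Up to this error and a fixed factorial, $\dim\cP(U')$ is the sum of $\prod_{i=0}^jc(2\ell_i+1)$ over all chains with $\ell_1,\dots,\ell_j\in I$ and $\ell_0\in I'$.

After rescaling by $L+1$, this is a constant multiple of a Riemann sum for the integral of $r_0r_1\cdots r_j$ over real chains. The domain is a fixed polytope intersected with a union of grid cells, so the error is $O(1/L)$ uniformly. On the other hand, adding a vector of length $r_i$ and uniform direction to a vector of length $t_{i-1}$ gives a length $t_i$ with density $t_i/(2t_{i-1}r_i)$ on the triangle range. In polar coordinates, $\mathcal T(\Omega,\Omega')$ is therefore $(4\pi)^j2^{1-j}$ times the same integral. This proves \eqref{eq:flat}.

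By the Brascamp--Lieb--Luttinger inequality \cite{bll}, $\mathcal T$ does not decrease when $\Omega$ and $\Omega'$ are replaced by centered balls of the same volumes. Consider the volume of
\[
\{(x_1,\dots,x_j):\ |x_i|\le r_i\ \ (1\le i\le j),\quad |x_1+\dots+x_j|\le r_0\}.
\]
Its $3j$-th root is symmetric in $r_0,\dots,r_j$, homogeneous of degree one, and concave by the Brunn--Minkowski inequality. So the volume is at most $\bar r^{\,3j}\,\mathcal T(\mathcal B,\mathcal B)$, where $\bar r$ is the mean radius. Since $\bar r^{\,3}$ is at most the mean of the cubes,
\[
\frac{\mathcal T(\Omega,\Omega')}{\mathcal T(\mathcal B,\mathcal B)}
\le\Big(\frac{j\alpha+\alpha'}{j+1}\Big)^j\le\frac{\alpha+\alpha'}2 .
\]
The last inequality holds at the four corners of $[0,1]^2$, because $(j/(j+1))^j\le1/2$. It then holds on the whole square by convexity.

We have shown that $\dim\cP(U')\le N(\dim U'/n+O(1/L))$. If $\dim U'\ge n/\sqrt L$, this gives $\dim\cP(U')/\dim U'\le(1+o(1))N/n$. For smaller $U'$, \eqref{eq:small} bounds the ratio by $O(L^{-1/4}N/n)$. \qed

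\subsection{Proof of Proposition \ref{prop:sphere}}

Each irreducible representation has exactly one line fixed by $\SO(2)$. So $a$ ranges over a space of dimension $s$. Substituting $RH$ for $R$ in \eqref{eq:phi} and averaging over $H\in\SO(2)$ replaces $b$ by its projection onto the fixed line of $V_\ell$. Up to this scalar factor, $\varphi_{a,b}$ is a homogeneous polynomial of degree $k$ in $a$. Its values span at most $\binom{s+k-1}k$ dimensions. For balanced $V$ we have $s=O(m(L+1))$, and Lemma \ref{lem:sizes} gives $N_{k,\ell}\asymp m^k(L+1)^{2k-2}$. \qed

\end{document}
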